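# INVARIANT ATTENTION ON THE PIXEL GRID: A TIGHT CLUSTER CAN REACH ANY SMOOTH IMAGE IN LOGARITHMIC DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Invariant Attention replaces each image by a weighted mean taken after optimal rigid alignment. Its clustering theorem is proved for continuum images, where contraction keeps a tight cluster near its data forever. The mechanism itself is defined on pixels, with cubic convolution interpolation. We determine, up to a constant factor, for how many iterations a cluster must stay near its data in that model. We work on an unbounded grid, with exact minimization and with ties broken alike for all queries.

Let $f,g$ be any images of norm at most one whose gradients have norm at most $\varepsilon^C$, for an absolute constant $C$. We construct arbitrarily tight clusters within $\varepsilon$ of $f$ that lie within $\varepsilon$ of $g$, up to a grid symmetry, after $O(\log(1/\varepsilon))$ iterations. Conversely, every cluster within $\varepsilon$ of $f$ stays close to rigid copies of $f$ for $\Omega(\log(1/\varepsilon))$ iterations. Along the way we show that cubic convolution is exponentially unstable under repeated rigid motions. The constants are very large, so the result limits what can be proved and is not a practical attack.

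## 1 INTRODUCTION

Self-attention averages similar features, and repeated averaging forms clusters. The paper *Invariant Attention: Provable Clustering Under Transformations* [IA] extends this operation to images seen in unknown poses. It proves that a sufficiently tight cluster has a unique invariant mean, up to transformation, and contracts geometrically. Contraction also locates the cluster: the total distance it travels is at most a constant times its initial diameter.

These theorems concern functions on the plane, on which rigid motions act as a group of isometries. The definition and the implementation in [IA] use pixel arrays, on which a rigid motion acts by cubic interpolation and resampling. For smooth images, one such resampling is very accurate. We ask whether the guarantee therefore extends to pixels, perhaps with a small error that accumulates slowly.

It extends for logarithmically many iterations and no further. After that, a cluster can be near *any* prescribed smooth image. This happens however tight the cluster is, for every kernel bandwidth, and while the cluster contracts at every step.

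Two effects combine. First, a suitable sequence of rigid resamplings amplifies a faint sinusoid exponentially and turns it into a constant. Second, the invariant mean optimizes over the poses of all the images, including their common pose. In the continuum the common pose is irrelevant. On pixels it is decided by the differences between the images, however small these are. We show that one small difference can encode an entire sequence of poses.

Section 2 fixes the model. Section 3 states the two effects, and Section 4 gives the main theorem and its converse. Section 5 discusses earlier work and limitations. All proofs are in the Appendix.

## 2 FORMULATION: INVARIANT ATTENTION ON PIXELS

### 2.1 IMAGES AND TRANSFORMATIONS

An *image* is a finitely supported array $v:\mathbb Z^2\to\mathbb R$, with the $\ell^2$ norm $\|v\|$. We write $\|\nabla v\|$ for the $\ell^2$ norm of its differences between adjacent pixels. We use an unbounded grid because a finite frame makes exact minimization degenerate: translating all content out of the frame gives objective value zero.

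The cubic convolution kernel of Keys (1981) is

$$\phi(t)=\begin{cases}\frac32|t|^3-\frac52t^2+1,&|t|\le1,\\ -\frac12|t|^3+\frac52t^2-4|t|+2,&1\le|t|\le2,\\0,&|t|\ge2.\end{cases}$$

Put $\Phi(x)=\phi(x_1)\phi(x_2)$. As in [IA, Section 2.1], a motion $\tau\in\mathrm{SE}(2)$ acts by

$$(S_\tau v)(k)=\sum_{k'\in\mathbb Z^2}v(k')\,\Phi(\tau k-k').\tag{2.1}$$

The transformation manifold of $v$ is $\mathcal S_v=\{S_\tau v:\tau\in\mathrm{SE}(2)\}$. Let $\Gamma\subset\mathrm{SE}(2)$ be the group of *grid symmetries*, generated by integer translations and the quarter turn. For $\gamma\in\Gamma$, the operator $S_\gamma$ merely permutes pixels.

### 2.2 INVARIANT WEIGHTS AND INVARIANT MEANS

Fix $\beta>0$. Given images $v_1,\dots,v_n$, set

$$d(v_i,v_j)=\inf_{\tau,\tau'}\|S_\tau v_i-S_{\tau'}v_j\|,\qquad W_{ij}=\frac{e^{-\beta d(v_i,v_j)^2}}{\sum_l e^{-\beta d(v_l,v_j)^2}}.$$

One iteration replaces each query $v_j$ by the image $\mu$ in a solution of

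$$\min_{\mu,\tau_1,\dots,\tau_n}\ \sum_iW_{ij}\|S_{\tau_i}v_i-\mu\|^2.\tag{2.2}$$

A *run* is a sequence of such iterations, with iterates $v_j^{(p)}$. It is *consistent* if, at each iteration, queries that have the same set of optimal tuples $(\tau_1,\dots,\tau_n)$ use the same tuple. The choice is otherwise arbitrary.

### 2.3 THE CONTINUUM GUARANTEE

Suppose for a moment that the motions act as a group of isometries, and let $R^{(p)}$ be the diameter of the iterates under $d$. Aligning every input to the first shows that (2.2) is at most $(R^{(p)})^2$. Each output is therefore within $R^{(p)}$ of the orbit of some input.

When the diameter contracts by a factor $1-\epsilon_0$ at each step, as in [IA, Theorem 4.1], all iterates stay within $R^{(0)}/\epsilon_0$ of the original orbits. This is the conclusion that we test on pixels.

## 3 INSTABILITY AND STEERING

**Aliasing can exceed blur.** At a low frequency $\xi$, cubic convolution loses amplitude of order $|\xi|^4$ but creates aliases of order $|\xi|^3$. Passing through five grids, oriented nearly along the sides of a regular pentagon, returns an alias to a nearby low frequency. We use such passes to make two low frequencies feed each other. Their third-order gain then exceeds their fourth-order loss.

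**Theorem 3.1 (Exponential instability).** *There are an absolute constant $C$ and a frequency $\xi_0\in\mathbb R^2$ with the following property. For every $0<\varepsilon\le\frac12$ there are $P\le C\log(1/\varepsilon)$ rigid motions with $\tau_1\cdots\tau_P=\mathrm{id}$, and a sinusoid $F(k)=a\cos(2\pi\xi_0\cdot k+\theta)$ with $|a|\le\varepsilon$, such that*

$$\|S_{\tau_P}\cdots S_{\tau_1}F-1\|_\infty\le\varepsilon .$$

The proof is in Appendix B.

**A small difference chooses the motions.** For two nearly equal images, (2.2) selects the grid on which their difference has the least energy. We build a difference out of waves that act with a delay. The $p$-th pair of waves has no first-order effect on this energy during the first $p-1$ iterations. At iteration $p$ it favors one prescribed grid.

Below, the *reach* of a manifold $\mathcal S$ is the largest $\rho$ such that $\operatorname{dist}(y-x,T_x\mathcal S)\le\|y-x\|^2/(2\rho)$ for all $x,y\in\mathcal S$ (Federer, 1959).

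**Theorem 3.2 (Steering).** *Let $v$ be an image, let $\tau_1^*,\dots,\tau_P^*\in\mathrm{SE}(2)$, and let $\eta>0$. There are images $\bar v$ and $u$, with $\|\bar v-v\|\le\eta$, such that the following holds for every $n\ge2$, every $\beta>0$ and all sufficiently small $\delta>0$.*

*Along every consistent run from $(\bar v+\delta u,\bar v,\dots,\bar v)$, the minima (2.2) are attained for $P$ iterations, and:*

1. *for some $\gamma\in\Gamma$ and all $j$, we have $\|v_j^{(P)}-S_\gamma S_{\tau_P^*}\cdots S_{\tau_1^*}v\|\le\eta$;*
2. *for $p<P$ and all $i,j$, we have $d(v_i^{(p+1)},v_j^{(p+1)})\le\frac12d(v_i^{(p)},v_j^{(p)})$;*
3. *for $p<P$, the reach of each $\mathcal S_{v_j^{(p)}}$ is at least a positive constant independent of $\delta$.*

The proof is in Appendix C.

## 4 A TIGHT CLUSTER CAN REACH ANY SMOOTH IMAGE

To send $f$ to $g$, we add to $f$ the faint pattern $F\cdot(g-f)$. The motions of Theorem 3.1 leave slowly varying factors almost unchanged and replace $F$ by $1$. Theorem 3.2 makes Invariant Attention choose those motions by itself.

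**Theorem 4.1 (Any target in logarithmic depth).** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le\frac12$, and let $f,g$ be images with*

$$\|f\|,\|g\|\le1,\qquad\|\nabla f\|,\|\nabla g\|\le\varepsilon^C.$$

*There are $P\le C\log(1/\varepsilon)$ and images $\bar v,u$, with $\|\bar v-f\|\le\varepsilon$, such that the following holds for every $n\ge2$, every $\beta>0$ and all sufficiently small $\delta>0$. Every consistent run from $(\bar v+\delta u,\bar v,\dots,\bar v)$ is defined for $P$ iterations and satisfies*

$$\max_j\|v_j^{(P)}-S_\gamma g\|\le\varepsilon\quad\text{for some }\gamma\in\Gamma .$$

*Conclusions 2 and 3 of Theorem 3.2 also hold.*

As $\delta\to0$, the diameter $R$ becomes negligible compared with the reach of the transformation manifolds, and $\beta R^2\to0$. No smallness condition on these quantities can exclude the example. The number of iterations is optimal up to the constant.

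**Theorem 4.2 (Stability for logarithmic depth).** *There is an absolute constant $C_1>1$ with the following property. Suppose that $\|\nabla f\|\le\varepsilon$ and that every input is within $\varepsilon$ of $\mathcal S_f$. Then for all $n$ and $\beta$, every run satisfies*

$$\operatorname{dist}(v_j^{(p)},\mathcal S_f)\le C_1^{\,p}\,\varepsilon\qquad\text{for all }j,p.$$

In particular, if $\operatorname{dist}(g,\mathcal S_f)\ge2\sqrt\varepsilon$, the conclusion of Theorem 4.1 requires $P\ge\log(1/\varepsilon)/(2\log C_1)$. Both theorems are proved in Appendix D.

For an example, sample two compactly supported Lipschitz pictures of $L^2$ norm less than one at pixel size $h$, and multiply the samples by $h$ to normalize them. The resulting gradients have norm $O(h)$. The theorems apply with $\varepsilon$ a fixed power of $h$, and the critical depth is $\Theta(\log(1/h))$.

## 5 DISCUSSION AND RELATED WORK

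The closest work is [IA], whose definition we use. Our results do not contradict its continuum theorems. Recent certificates for means in orbit spaces (Mixon et al., 2026) also assume an exact group of isometries, which (2.1) is not.

It is known that interpolation biases registration objectives toward particular subpixel poses (Pluim et al., 2000; Rohde et al., 2009). Theorem 3.2 builds on that observation. It shows that a single perturbation can prescribe any finite sequence of poses, including rotations. Aliasing is also a known source of lost equivariance in neural networks (Azulay & Weiss, 2019; Karras et al., 2021).

Image-scaling attacks hide a target in the pixels that a downsampler retains (Xiao et al., 2019; Quiring et al., 2020). We borrow the idea of a hidden image revealed by resampling. Those attacks rely on a change of scale. Here every motion is rigid, and the pattern that is amplified is uniformly small.

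Repeated rotation is a standard test of interpolation quality (Thévenaz et al., 2000). We know of no earlier proof that cubic convolution is unstable under it. Two tools in our proof are standard: describing moiré patterns by sums of lattice frequencies (Amidror, 2009), and bounding the growth of matrix products from below by that of their averages (see Jungers, 2009).

**Limitations and Future Work.** Like the theorems of [IA], ours concern exact minimizers. They do not cover its smoothed gradient descent. The image $u$ has very large support, and we give no bound on how small $\delta$ must be. The constant $C$ produced by our proof is astronomically large, and we report no experiments.

The construction suggests two possible repairs. Holding the query's own pose fixed removes the freedom used in Theorem 3.2. Bilinear interpolation cannot increase the supremum norm, which rules out Theorem 3.1. We leave open whether either change gives a useful clustering guarantee on pixels at all depths.

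# APPENDIX

## A PROPERTIES OF CUBIC CONVOLUTION

The kernel $\phi$ is even, has a Lipschitz derivative, and satisfies $\sum_k|\phi(t-k)|\le5/4$. It is interpolating and reproduces polynomials of degree at most two (Keys, 1981).

In terms of the centered B-splines $B_3,B_2$ of degrees three and two, one has the known identity $\phi(t)=3B_3(t)-B_2(t+\frac12)-B_2(t-\frac12)$. Hence

$$\hat\phi(t)=\int\phi(x)e^{-2\pi itx}dx=\operatorname{sinc}^3(t)\,\big(3\operatorname{sinc}t-2\cos\pi t\big),\qquad\operatorname{sinc}t=\frac{\sin\pi t}{\pi t}.$$

It follows that

$$\hat\phi(t)=1+O(t^4),\qquad\hat\phi(1+t)=-2t^3+O(t^4),\qquad|\hat\phi(t)|\le C(1+|t|)^{-3}.\tag{A.1}$$

A non-integer zero of $\hat\phi$ satisfies $\tan\pi t=2\pi t/3$. The tangent exceeds $\pi t$ on $(0,\frac12)$, is negative on $(\frac12,1)$ and $(\frac32,2)$, and is below $\sqrt3$ on $(1,\frac43)$. Thus

$$\hat\phi(t)\ne0\quad\text{for }|t|\in[0,1)\cup(1,\tfrac43)\cup(\tfrac32,2).\tag{A.2}$$

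**Moving the grid.** It is convenient to keep the picture still and move the grid. For a motion $\sigma x=Ax+b$ and a function $U$ on the plane, let

$$(R_\sigma U)(x)=\sum_{k}U(\sigma k)\,\Phi(\sigma^{-1}x-k).$$

This operator samples $U$ on the grid $\sigma\mathbb Z^2$ and interpolates. It depends only on the coset $\sigma\Gamma$. It uses values within distance $3$ of $x$, has norm at most $2$ on bounded functions, and fixes polynomials of degree at most two.

Put $\sigma_0=\mathrm{id}$ and $\sigma_p=\tau_1\cdots\tau_p$. Induction gives

$$(S_{\tau_p}\cdots S_{\tau_1}v)(k)=(R_{\sigma_{p-1}}\cdots R_{\sigma_0}v)(\sigma_pk).\tag{A.3}$$

So choosing motions is the same as choosing a sequence of grids. For $\gamma\in\Gamma$ we have $S_{\tau\gamma}=S_\gamma S_\tau$ and $S_{\gamma\tau}=S_\tau S_\gamma$. Fix a compact set $\mathcal K$ with $\mathcal K\Gamma=\mathrm{SE}(2)$.

For the plane wave $E_\xi(x)=e^{2\pi i\xi\cdot x}$, Poisson summation gives

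$$R_\sigma E_\xi=\sum_{m\in A\mathbb Z^2}e^{-2\pi im\cdot b}\,\hat\Phi\big(A^T(\xi+m)\big)\,E_{\xi+m}.\tag{A.4}$$

By (A.1), the absolute values of the coefficients have a uniformly bounded sum. We write $x^\perp$ for $x$ rotated by a quarter turn, and note that $\hat\Phi(\xi^\perp)=\hat\Phi(\xi)$.

## B PROOF OF THEOREM 3.1

We construct a random sequence of grids whose expected effect is large, and then select one outcome.

**Step 1: five orientations.** For $l\in\mathbb Z/5$, let $\omega_l=(\cos\frac{2\pi l}5,\sin\frac{2\pi l}5)$. Rational points are dense on the circle. Choose rational unit vectors $e_l$ close to $\omega_l$ with

$$\nu=e_0+\dots+e_4\ne0.$$

Asymptotic statements in Steps 2 and 3 refer to $e_l\to\omega_l$, so that $\nu\to0$. Let $A_l$ be the rotation with columns $e_l,e_l^\perp$, and put $\Psi_l(\xi)=\hat\Phi(A_l^T\xi)$.

**Step 2: a random block.** A *block of type $l$* visits five grids, with orientations $A_l,\dots,A_{l+4}$ in this order. The grid with orientation $A_j$ has offset $A_jt_j$, where $t_j\in[0,1)^2$. Given $|\alpha_l|\le\frac12$, draw the offsets from the probability density

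$$1+2\alpha_l\cos\Big(2\pi\sum_jt_{j,1}\Big).$$

Apply (A.4) five times, with $m_j=A_jk_j$. The phase of a term is $\exp(-2\pi i\sum_jk_j\cdot t_j)$. Its expectation is $1$ if all $k_j=0$. It is $\alpha_l$ if all $k_j=(1,0)$ or all $k_j=(-1,0)$, and it is zero otherwise. The expected block therefore acts by

$$E_\xi\mapsto D(\xi)E_\xi+\alpha_la_l(\xi)E_{\xi+\nu}+\alpha_la_l(-\xi)E_{\xi-\nu},\tag{B.1}$$

where

$$D(\xi)=\prod_j\Psi_j(\xi),\qquad a_l(\xi)=\prod_{j=0}^4\Psi_{l+j}(\xi+e_l+\dots+e_{l+j}).$$

Let $|\xi|\le3|\nu|$. By (A.1), the first factor of $a_l(\xi)$ is $-2(e_l\cdot\xi)^3+O(|\nu|^4)$. For $j=1,\dots,4$, the $j$-th factor tends to $\hat\Phi(\omega_0+\omega_{-1}+\dots+\omega_{-j})$. To three decimals, these four points are

$$(1.309,-0.951),\quad(0.5,-1.539),\quad(-0.309,-0.951),\quad(0,0).$$

By (A.2), $\hat\Phi$ vanishes at none of them. Hence, for an absolute constant $\chi\neq0$, uniformly in $|\xi|\le3|\nu|$,

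$$a_l(\xi)=\chi\,(\omega_l\cdot\xi)^3+o(|\nu|^3),\qquad D(\xi)=1+O(|\nu|^4).\tag{B.2}$$

**Step 3: two frequencies that amplify each other.** Choose the type uniformly from $\{0,1,2,3\}$. The expected block is then (B.1) with $\alpha_la_l$ replaced by $\bar a=\frac14\sum_{l=0}^3\alpha_la_l$. It preserves the span of the waves with frequencies

$$\xi_j=\nu^\perp+j\nu,\qquad j\in\mathbb Z .$$

We choose $\alpha_0,\dots,\alpha_3$ so that

$$\bar a(\xi_{-1})=\bar a(-\xi_2)=0,\qquad\bar a(\xi_0)=\bar a(-\xi_1)=c|\nu|^3.\tag{B.3}$$

To see that this is possible, note that the cubes of four pairwise non-proportional linear forms are a basis of the binary cubics. A binary cubic is also determined by its values at four pairwise non-parallel vectors. Both facts are Vandermonde determinants. So the matrix with entries $(\omega_l\cdot\xi_j/|\nu|)^3$, for $0\le l\le3$ and $-1\le j\le2$, is invertible. Its inverse is bounded uniformly in the direction of $\nu$, by compactness. By (B.2), once the $e_l$ are close enough to the $\omega_l$, system (B.3) has a solution with $|\alpha_l|\le\frac12$ for a small absolute constant $c>0$.

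The first two equations of (B.3) say that no other frequency feeds $\xi_0$ or $\xi_1$. The coefficients at these two frequencies therefore evolve exactly by

$$T=\begin{pmatrix}D(\xi_0)&c|\nu|^3\\c|\nu|^3&D(\xi_1)\end{pmatrix}.$$

The row sums are $1+c|\nu|^3+O(|\nu|^4)$. Now fix the $e_l$ so close to the $\omega_l$ that:

- all entries of $T$ are positive and both row sums are at least some $\lambda>1$;
- $a_{l_0}(-\nu)\ne0$ for some $l_0$.

The second condition follows from (B.2), by taking $l_0$ with $|\omega_{l_0}\cdot\nu|\ge|\nu|/2$.

The first column of $T$ dominates a positive multiple of $(1,1)^T$, so $(T^N)_{11}\ge c_1\lambda^N$ for all $N\ge1$. All constants from here on are absolute. Let $Q$ be a common denominator of the coordinates of the $e_l$.

**Step 4: conversion to a constant.** Starting from $E_{\xi_0}$, apply the following independent random operations.

1. Visit an axis-parallel grid with uniform offset. In expectation this multiplies the wave by $\hat\Phi(\xi_0)\neq0$.
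2. Apply $N$ blocks from Step 3.
3. Apply one block of type $l_0$, now with offset density $1+\cos(2\pi\sum_jt_{j,2})$.
4. Visit an axis-parallel grid with uniform offset.

The calculation of Step 2, rotated by a quarter turn, applies to operation 3. In expectation it shifts frequencies by $0$ or $\pm\nu^\perp$. Among the $\xi_j$, only $\xi_0=\nu^\perp$ is sent to frequency zero, and its coefficient is multiplied by $\frac12a_{l_0}(-\nu)\ne0$. Operation 4 preserves the expected coefficient at frequency zero.

Every outcome is $Q\mathbb Z^2$-periodic, because all frequencies in (A.4) lie in $Q^{-1}\mathbb Z^2$. Its expected mean over a period has modulus at least $c_2\lambda^N$. Fix an outcome whose mean $z$ satisfies $|z|\ge c_2\lambda^N$. Its samples on the last grid are bounded by $2^{5N+7}$. They also have mean $z$, since $\int\Phi=1$.

**Step 5: removing the other frequencies.** Shift the grid repeatedly by $(\frac12,\frac12)$. In each coordinate this applies the filter $\frac1{16}(-1,9,9,-1)$. Its response at frequency $t$ has modulus $\frac12|3\cos\pi t-\cos^3\pi t|$, which is less than one unless $t\in\mathbb Z$.

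Each of the $Q^2-1$ nonconstant discrete Fourier modes thus decays at a fixed geometric rate, while the constant is preserved. After $O(N)$ shifts, all samples are within $\frac12$ of $z$. Finally return to the first grid. The samples there are within $1$ of $z$.

Translate all the grids together so that the first is $\mathbb Z^2$. This multiplies the input wave by a unimodular constant, which we absorb into $z$. By (A.3) we have a product $\Pi=S_{\tau_P}\cdots S_{\tau_1}$ with $P=O(N)$, $\tau_1\cdots\tau_P=\mathrm{id}$, and $\|\Pi E_{\xi_0}-z\|_\infty\le1$.

Take $N=O(\log(1/\varepsilon))$ with $c_2\lambda^N\ge1/\varepsilon$, and put $F=\operatorname{Re}(E_{\xi_0}/z)$. Since $\Pi$ is a real operator, $\|\Pi F-1\|_\infty\le1/|z|\le\varepsilon$. ∎

## C PROOF OF THEOREM 3.2

Constants in this appendix may depend on $v$, $P$ and the prescribed motions. Write $\sigma_p^*=\tau_1^*\cdots\tau_p^*$, with $\sigma_p^*x=A_p^*x+b_p^*$, and set $A_0^*=I$.

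### C.1 ENCODING A SEQUENCE OF GRIDS

Call $\tau_1,\dots,\tau_p$ *greedy* for an image $u$ if each $\tau_q$ minimizes

$$\tau\mapsto\|S_\tau S_{\tau_{q-1}}\cdots S_{\tau_1}u\|.$$

The minimum is attained on $\mathcal K$, so every greedy sequence can be extended.

**Lemma C.1.** *Fix $r>0$ and neighborhoods of $\sigma_1^*\Gamma,\dots,\sigma_P^*\Gamma$ in $\mathrm{SE}(2)/\Gamma$. There is an image $u$, vanishing on $|k|\le3r$, with the following property. For every greedy sequence of length $P$, each $\sigma_p\Gamma$ lies in its prescribed neighborhood, and $S_{\tau_P}\cdots S_{\tau_1}u\ne0$.*

*Proof.* **Generic angles.** Let $\mathbf i=(1,0)$, and in this proof write $e_q=A_q^*\mathbf i$. After an arbitrarily small change of the prescribed angles, we may assume:

- (G1) $\big|\sum_{q=0}^PA_q^*k_q\big|^2\notin\mathbb Z$ whenever at least two of the $k_q\in\mathbb Z^2$ are nonzero;
- (G2) $c_p:=\prod_{q=0}^{p-1}\hat\Phi\big(A_q^{*T}(e_{q+1}+\dots+e_p)\big)\ne0$ for $1\le p\le P$.

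Indeed, each expression in (G1) is a nonconstant analytic function of the angles. Each factor in (G2) is analytic and not identically zero, because its argument can take the value $(\frac35,\frac45)$, where (A.2) applies. We exclude only countably many null sets.

**The image.** Define

$$F_j(x)=-\frac1{c_j}\Big[\cos\Big(2\pi\sum_{q=1}^je_q\cdot(x-b_q^*)\Big)+\cos\Big(2\pi\sum_{q=1}^je_q^\perp\cdot(x-b_q^*)\Big)\Big].$$

Take a smooth real radial function $w$, supported in $1\le|x|\le2$, with $\int w^2=1$. Let $\Omega$ be the Fourier transform of $w^2$. It is real, radial and rapidly decreasing, with $\Omega(0)=1$ and $|\Omega|<1$ elsewhere. For large $\ell$ and $1\le K\le\ell^{1/(2P)}$, set

$$u(k)=w(k/\ell)\Big(1+\ell^{-1/2}\sum_{j=1}^PK^jF_j(k)\Big).$$

Consider any grids $\sigma_qx=A_qx+b_q$, and put $\mathcal R=R_{\sigma_{p-1}}\cdots R_{\sigma_0}$. This operator is local and fixes constants. Moving the factor $w(\cdot/\ell)$ outside it costs $O(1/\ell)$ at each of $O(\ell^2)$ grid points. Squaring and using a Riemann sum for $\int w^2$, we obtain, uniformly in all the grids,

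$$\ell^{-2}\|S_{\tau_p}\cdots S_{\tau_1}u\|^2=1+2\ell^{-1/2}\sum_{j=1}^PK^jJ_p(F_j)+O(K^{2P}/\ell),\tag{C.1}$$

where

$$J_p(F)=\ell^{-2}\sum_{x\in\sigma_p\mathbb Z^2}w(x/\ell)^2\,(\mathcal RF)(x).$$

All the $J_p(F_j)$ are bounded independently of $\ell$ and $K$.

By (A.4) and one more Poisson summation, with $m_q=A_qk_q$,

$$J_p(E_\zeta)=\sum_{k_0,\dots,k_p}e^{-2\pi i\sum_qm_q\cdot b_q}\;\Omega\Big(\ell\Big(\zeta+\sum_{q=0}^pm_q\Big)\Big)\prod_{q=0}^{p-1}\hat\Phi\big(A_q^T(\zeta+m_0+\dots+m_q)\big).\tag{C.2}$$

The sum of $|\Omega|$ over $k_p$ is uniformly bounded. By (A.1), the remaining sum over $k_0,\dots,k_{p-1}$ converges absolutely and uniformly in the grids. We may therefore take limits for each fixed $k_0,\dots,k_{p-1}$ separately.

Suppose that $\|A_q-A_q^*\|\le1/\ell$ for $q<p$. As $\ell\to\infty$, the vector $\zeta+m_0+\dots+m_{p-1}$ tends to $y=\zeta+\sum_{q<p}A_q^*k_q$. If $|y|^2\notin\mathbb Z$, then $y$ has positive distance from the union of all rotated copies of $\mathbb Z^2$. In that case the sum over $k_p$ tends to zero, uniformly in $\sigma_p$ and in all offsets.

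**Later waves are silent.** Let $j>p$ and $\zeta=e_1+\dots+e_j$. Then $y$ contains the two nonzero summands $e_p$ and $e_{p+1}$, so (G1) applies to every term. The same holds for $\zeta^\perp$. Hence, under the same assumption on $A_1,\dots,A_{p-1}$,

$$|J_p(F_j)|\le\vartheta(\ell)\quad\text{for }j>p,\qquad\text{where }\vartheta(\ell)\to0.\tag{C.3}$$

The function $\vartheta$ does not depend on $K$. Choose $K=K(\ell)\to\infty$ so slowly that $K^P\vartheta(\ell)\to0$ and $K^{2P}\ell^{-1/2}\to0$.

**The current wave selects its grid.** Take any greedy sequences for $u$ as $\ell\to\infty$. Represent each coset $\sigma_q\Gamma$ so that $A_q$ is within angle $\pi/4$ of $A_q^*$ and $b_q-b_q^*\in A_q[-\frac12,\frac12]^2$. We prove by induction on $q$ that

$$\ell\,(A_q-A_q^*)\to0,\qquad b_q\to b_q^*.\tag{C.4}$$

Assume this for $q<p$, and take $\zeta=e_1+\dots+e_p$ in (C.2). By (G1), only $k_0=0$ and $k_1=\dots=k_{p-1}=-\mathbf i$ can contribute in the limit. Then $y=e_p$, and the product of $\hat\Phi$ factors tends to $c_p$. With our choice of representative, only $k_p=-\mathbf i$ contributes. Treating $\zeta^\perp$ in the same way gives, uniformly in $\sigma_p$,

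$$J_p(F_p)=-\Omega\big(\ell(e_p-A_p\mathbf i)\big)\Big[\cos\big(2\pi e_p\cdot(b_p-b_p^*)\big)+\cos\big(2\pi e_p^\perp\cdot(b_p-b_p^*)\big)\Big]+o(1).\tag{C.5}$$

Here we replaced $A_p$ by $A_p^*$ in the phases, which costs $O(1/\ell)$ by the decay of $\Omega$.

Subtract $1$ from (C.1) and divide by $2\ell^{-1/2}K^p$. The terms with $j<p$ are $O(1/K)$. Those with $j>p$ tend to zero by (C.3), and so does the remainder. Thus a greedy $\sigma_p$ minimizes (C.5) up to $o(1)$.

At $\sigma_p^*$ the value is $-2+o(1)$. To match it, the factor $|\Omega|$ must tend to one, so its argument must tend to zero. Both cosines must then tend to one. This proves (C.4) for $q=p$.

For large $\ell$, all greedy sequences therefore lie in the prescribed neighborhoods. The final image is nonzero by (C.1), and $u$ vanishes on $|k|<\ell$. ∎

### C.2 FIXING THE RELATIVE POSE

Choose $r\ge1000P$ so that $v$ is supported in $|k|\le r/200$. With $Y(x)=x_1^2+x_2$ and a small $\eta'>0$, put

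$$\bar v(k)=v(k)+\eta'\,Y(k)\,\mathbf 1_{\{|k|\le r\}}.$$

Write $|\tau-\tau'|$ for the Euclidean distance between the parameters $(A,b)$ of two motions.

**Lemma C.2.** *Let $z=S_{\tau_p}\cdots S_{\tau_1}\bar v$ for any motions, with $0\le p<P$. Fix a finite set containing the support of $z$. There is $c>0$ such that every image $z'$ supported in this set and close enough to $z$ satisfies*

$$\|S_\tau z'-S_{\tau'}z'\|\ge c\min\{1,|\tau-\tau'|\}\qquad(\tau\in\mathcal K,\ \tau'\in\mathrm{SE}(2)).\tag{C.6}$$

*The reach of $\mathcal S_{z'}$ is bounded below uniformly over these $z'$.*

*Proof.* By (A.3), $(S_\tau z)(k)=U(\sigma k)$, where $\sigma=\sigma_p\tau$ and $U=R_{\sigma_p}\cdots R_{\sigma_0}\bar v$. Locality and the reproduction of quadratics give

$$U=\eta'Y\ \text{ on }\ 0.02r\le|x|\le0.99r,\qquad U=0\ \text{ on }\ |x|\ge1.01r.\tag{C.7}$$

A quadratic polynomial is determined by its values on a $3\times3$ block of pixels. In particular, $S_\tau z\ne0$ for every $\tau$.

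The map $\tau\mapsto S_\tau z$ is injective. Suppose that $U\circ\sigma=U\circ\sigma'$ on $\mathbb Z^2$, and put $o=\sigma^{-1}0$ and $o'=\sigma'^{-1}0$. On a ray from $o$ pointing away from $o'$, take the points at distances $r/4$ and $r/2$ from $o$. Their distances from $o'$ differ by $r/4$, so one of these distances lies outside $[0.9r,1.1r]$.

On a $3\times3$ block near that point, $U\circ\sigma=\eta'Y\circ\sigma$, while $U\circ\sigma'$ is either $\eta'Y\circ\sigma'$ or zero. The second case is impossible, so $Y\circ\sigma=Y\circ\sigma'$. The only element of $\mathrm{SE}(2)$ that preserves $Y$ is the identity. Hence $\sigma=\sigma'$.

The map is also an immersion. The derivatives of $Y$ along the two translations and the rotation are $2x_1$, $1$ and $x_1-2x_1x_2$. These are linearly independent polynomials of degree at most two.

Now suppose that (C.6) fails along a sequence with $z'\to z$ and $c\to0$. The motions $\tau'$ stay bounded, since otherwise the two images would have disjoint supports and norms bounded below. By injectivity, $\tau$ and $\tau'$ have a common limit along a subsequence. Since $(\tau,z')\mapsto S_\tau z'$ is $C^1$, this contradicts the immersion property.

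Finally, $\phi'$ is Lipschitz. So the distance from $S_{\tau'}z'-S_\tau z'$ to the tangent space at $S_\tau z'$ is at most $C\min\{1,|\tau-\tau'|^2\}$. Together with (C.6) and invariance under $\Gamma$, this bounds the reach from below. ∎

### C.3 A TIGHT CLUSTER FOLLOWS A GREEDY SEQUENCE

Choose $\eta'$, and then the neighborhoods in Lemma C.1, so small that $\|\bar v-v\|\le\eta$ and

$$\min_{\gamma\in\Gamma}\|S_{\tau_P}\cdots S_{\tau_1}\bar v-S_\gamma S_{\tau_P^*}\cdots S_{\tau_1^*}v\|\le\eta/2\tag{C.8}$$

whenever all the grids lie in these neighborhoods. This is possible by (A.3) and continuity. Let $u$ be given by Lemma C.1.

**Reduction to two images.** Suppose that $v_2=\dots=v_n$, and write $d=d(v_1,v_2)$ and $x_i=S_{\tau_i}v_i$. Minimizing (2.2) over $\mu$ gives

$$\sum_{i<l}W_{ij}W_{lj}\|x_i-x_l\|^2\ \ge\ W_{1j}(1-W_{1j})\,d^2.$$

Equality holds exactly when $x_2=\dots=x_n$ and $\|x_1-x_2\|=d$. If the infimum defining $d$ is attained, all queries therefore have the same optimal tuples. A consistent iteration then produces $v_2^+=\dots=v_n^+$. All its outputs are convex combinations of $x_1$ and $x_2$, and

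$$v_1^+-v_2^+=\theta\,(x_1-x_2),\qquad\theta=\frac1{1+(n-1)s}-\frac s{s+n-1},\quad s=e^{-\beta d^2}.\tag{C.9}$$

If $d>0$ then $0<\theta<1$. Also $\theta\to0$ as $d\to0$.

**Induction.** Take any sequence $\delta\to0$ and any consistent runs. We claim the following for each $p\le P$, after passing to a subsequence and applying a common grid symmetry to each tuple. The $p$-th iterate exists and has the form

$$(z_\delta+t_\delta u_\delta,\ z_\delta,\dots,z_\delta),\qquad t_\delta>0,\quad t_\delta\to0.$$

All these images are supported in a fixed finite set. Moreover, for some sequence $\tau_1,\dots,\tau_p$ that is greedy for $u$,

$$z_\delta\to z=S_{\tau_p}\cdots S_{\tau_1}\bar v,\qquad u_\delta\to u^{(p)}=S_{\tau_p}\cdots S_{\tau_1}u.$$

This is clear for $p=0$. Assume it for some $p<P$, and consider the residual

$$x_1-x_2=S_\tau z_\delta-S_{\tau'}z_\delta+t_\delta S_\tau u_\delta .$$

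We may take $\tau\in\mathcal K$. Choosing $\tau=\tau'$ shows that

$$d\le t_\delta\big(\min_\tau\|S_\tau u^{(p)}\|+o(1)\big).\tag{C.10}$$

By (C.6), every pair with residual $O(t_\delta)$ has $|\tau-\tau'|=O(t_\delta)$. So the infimum is attained. Along a subsequence, the two optimal motions used by the run converge to a common limit $\tau_{p+1}$, and

$$\frac{x_1-x_2}{t_\delta}\to y+S_{\tau_{p+1}}u^{(p)},$$

where $y$ is a directional derivative of $\tau\mapsto S_\tau z$ at $\tau_{p+1}$.

By (C.7), $y$ is supported on pixels with $|\sigma_{p+1}k|\le1.01r$. By locality, $S_{\tau_{p+1}}u^{(p)}$ vanishes on pixels with $|\sigma_{p+1}k|\le2r$. The two terms are therefore orthogonal, and (C.10) gives

$$\|y\|^2+\|S_{\tau_{p+1}}u^{(p)}\|^2\le\min_\tau\|S_\tau u^{(p)}\|^2 .$$

Hence $y=0$ and $\tau_{p+1}$ is greedy.

The limit $u^{(p+1)}$ is nonzero, by Lemma C.1 applied to a greedy extension. Thus $d>0$ for small $\delta$. By (C.9), the claim holds for $p+1$, with new direction $(x_1-x_2)/t_\delta$ and new scale $\theta t_\delta$.

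**Conclusion.** Along the subsequence, conclusion 1 holds eventually by Lemma C.1 and (C.8). Conclusion 2 holds because $d(v_1^+,v_2^+)\le\theta d$ and $\theta\to0$. Conclusion 3 follows from Lemma C.2. The sequence of values of $\delta$ and the runs were arbitrary, so all three conclusions hold for all sufficiently small $\delta$. ∎

## D PROOFS OF THEOREMS 4.1 AND 4.2

**Proof of Theorem 4.1.** Apply Theorem 3.1 with $\varepsilon/8$. This gives a sinusoid $F$ and a product $\Pi=S_{\tau_P}\cdots S_{\tau_1}$ with $P=O(\log(1/\varepsilon))$. Put

$$v=f+F\cdot(g-f),\qquad\text{so that }\|v-f\|\le\varepsilon/4.$$

The motions compose to the identity. By (A.3), the matrix entries $\Pi(k,k+s)$ vanish for $|s|>3P$ and are bounded by $2^P$. For an image $y$ and a bounded array $H$,

$$\Pi(yH)(k)-y(k)\,\Pi H(k)=\sum_{|s|\le3P}\Pi(k,k+s)\,H(k+s)\,\big(y(k+s)-y(k)\big).$$

Since $\|y(\cdot+s)-y\|\le2|s|\,\|\nabla y\|$, we obtain

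$$\|\Pi(yH)-y\,\Pi H\|\le C'P^32^P\|H\|_\infty\|\nabla y\|.$$

Apply this with $(y,H)=(f,1)$ and with $(y,H)=(g-f,F)$. Using $\Pi1=1$,

$$\|\Pi v-g\|\le\|g-f\|\,\|\Pi F-1\|_\infty+3C'P^32^P\varepsilon^C\le\varepsilon/2,$$

provided that $C$ is a large enough absolute constant. Theorem 3.2, applied to $v$ and these motions with $\eta=\varepsilon/2$, completes the proof. ∎

**Proof of Theorem 4.2.** There is an absolute constant $M\ge1$ such that

$$\|S_\tau y\|\le M\|y\|,\qquad\|S_{\tau'}S_\tau f-S_{\tau\tau'}f\|\le M\|\nabla f\|.\tag{D.1}$$

The first bound holds because the matrix of $S_\tau$ has bounded entries, with boundedly many nonzero entries in each row and column.

For the second, consider the values of the two images at a pixel $k$. Each is a linear combination of values of $f$ within distance $6$ of $\tau\tau'k$, with bounded coefficients that sum to one. Their difference is therefore at most a constant times the norm of $\nabla f$ on a bounded square around that point. These squares have bounded overlap, so summing over $k$ proves the bound.

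Let $e_p=\max_j\operatorname{dist}(v_j^{(p)},\mathcal S_f)$. For $e>e_p$, choose motions $\sigma_i$ with $\|v_i^{(p)}-S_{\sigma_i}f\|\le e$. By (D.1),

$$\|S_\tau v_i^{(p)}-S_{\sigma_i\tau}f\|\le M(e+\varepsilon)\qquad\text{for all }\tau.\tag{D.2}$$

Taking $\tau_i=\sigma_i^{-1}$ and $\mu=f$ shows that the minimum in (2.2) is at most $M^2(e+\varepsilon)^2$. The weights sum to one, so each output is within $M(e+\varepsilon)$ of some resampled input. By (D.2), it is within $2M(e+\varepsilon)$ of $\mathcal S_f$.

Thus $e_{p+1}\le2M(e_p+\varepsilon)$. Since $e_0\le\varepsilon$, induction gives $e_p\le(4M)^p\varepsilon$. ∎
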